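\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Real}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{Global stability of discrete-time linear systems subject to a single input saturation is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based and data-driven LMI conditions for saturated systems are only sufficient. This paper shows that the gap cannot be closed, even with one input. We construct a fixed discrete-time plant, a delay line of large order, and a segment of state-feedback gains that all stabilize it locally. No algorithm decides which rational gains on this segment make the saturated loop globally asymptotically stable. For the same family, no algorithm estimates the largest centered ball in the basin of attraction within a constant factor. The globally stabilizing gains tolerate a positive level of noise in the dynamics and in the data, but this level has no computable positive lower bound. The results concern the analysis of a given gain.
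\end{abstract}

\section{Introduction}
The basin of attraction of a linear system under saturated feedback is usually estimated through Lyapunov functions, sector conditions and linear matrix inequalities (LMIs) \cite{HuLin,TGGQ}. Seuret and Tarbouriech \cite{ST} carried this approach over to plants known through noisy data. They obtained an inner approximation of the basin and an outer approximation of the attractor due to the noise; see also \cite{Porcari}. These conditions are sufficient. It is natural to ask whether richer ones could be exact, or at least accurate within a guaranteed factor.

With many saturations the answer is negative. Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} proved that global asymptotic stability of $x^+=\sat(Ax)$, which has one saturation per coordinate, is undecidable. Their result has been transferred to neural network controllers \cite{Korda} and to predictive control \cite{Lofberg}. For one scalar nonlinearity, stability of $x^+=(A_0+\nu(c^\top x)A_1)x$ is NP-hard when $A_1$ is unrestricted \cite{BT}. To our knowledge, decidability has remained open for one saturated input, where $A_1$ has rank one. This case includes a classical question of signal processing: is a direct-form filter with saturation arithmetic free of overflow oscillations \cite{EMT,Mitra}? Such loops can oscillate although every linear gain in the sector is stabilizing \cite{HCS}.

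This paper proves that the single-input problem is undecidable. The plant is fixed and open-loop stable, and the gain depends affinely on one rational parameter (Theorem~\ref{th1}). Limits on basin estimates and on data-driven guarantees follow (Theorem~\ref{th2}).

One nonlinearity can emulate many if it is shared in time, as in delay implementations of neural networks with modulated weights \cite{Stelzer}. Here the loop is time-invariant and has no bias. It must therefore generate its own clock, the clock must disappear when the computation stops, and no initial condition may produce a spurious oscillation. We meet these requirements by placing the loop exactly on the boundary of a multiplier criterion of O'Shea--Zames--Falb type \cite{OY,ZF}. The energy balance then leaves only periodic motions. A small perturbation selects one of them, which survives only as long as a computation runs in the samples where the input touches the saturation level. The computation uses Hooper's theorem \cite{Hooper}, as in \cite{BBKT}, and the encodings of \cite{Moore,SS}.

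Section~\ref{sec:prob} states the problem. Section~\ref{sec:model} proves the model-based result, and Section~\ref{sec:data} treats estimates and data. Section~\ref{sec:ex} illustrates the basic mechanism, and Section~\ref{sec:conclu} concludes.

\textbf{Notation.} The delay operator is $z$, that is, $(zv)_t=v_{t-1}$. For a real Laurent polynomial $g$, $g_j$ is the coefficient of $z^j$, and $|g|^2$ stands for $g(z)g(1/z)$. We set $B_L=1+z+\dots+z^{L-1}$. A sequence is $M$-antiperiodic if $v_{t+M}=-v_t$. We write $(a)_+=\max(a,0)$ componentwise, and $a\perp b$ means $a\ge0$, $b\ge0$, $ab=0$. The Euclidean norm is $\|\cdot\|$.

\section{Problem formulation}\label{sec:prob}

\subsection{System data}
Consider
\begin{equation}\label{sys}
x^+=Ax+B\sat(Kx)+w,\qquad x\in\mathbb R^n,\quad K\in\mathbb R^{1\times n},
\end{equation}
with $\sat(u)=\sgn(u)\min(|u|,1)$. The plant is the \emph{delay line}: $A$ is the lower shift matrix and $B$ is the first basis vector. We take $w=0$ until Section~\ref{sec:data}. With $v_t=\sat(Kx_t)$, every trajectory enters the invariant cube $[-1,1]^n$ within $n$ steps, and then $x_t=(v_{t-1},\dots,v_{t-n})$.

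To a polynomial $F$ of degree at most $n$ with $F_0>0$ we associate the gain $K=-(F_1,\dots,F_n)/F_0$. The matrix $A+BK$ is Schur if and only if $F$ has no zero in the closed unit disc. Put $\eta=-Fv$, so that $\eta_t=F_0(Kx_t-v_t)$. The closed loop is equivalent to
\begin{equation}\label{loop}
|v_t|\le1,\qquad \eta_t\ne0\ \Rightarrow\ v_t=\sgn\eta_t .
\end{equation}
In particular, its solutions satisfy the sector-type condition
\begin{equation}\label{sector}
\eta_t(v_t-v_{t'})\ge0\qquad\text{for all }t,t'.
\end{equation}

\subsection{Preliminaries on recurrent networks}
The undecidable problem used below is the following.

\begin{lemma}\label{lem:net}
There exist $\nu\in\mathbb N$, a matrix $W\in\mathbb Q^{\nu\times\nu}$ with zero diagonal, $b\in\mathbb Q^\nu$ and a compact rational polytope $\mathcal P\subset\mathbb R_{\ge0}^\nu$ with the following property. Let $\mathcal I$ be the set of $\theta\in[0,1]$ for which
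\begin{equation}\label{net}
\zeta^+=(W\zeta+b)_+
\end{equation}
has a forward orbit contained in $\mathcal P_\theta=\{\zeta\in\mathcal P:\zeta_1=\theta\}$. Then no algorithm decides whether a rational $\theta$ belongs to $\mathcal I$.
\end{lemma}

The proof is given in the appendix. These objects are fixed from now on.

\subsection{Objectives}
For a given gain such that $A+BK$ is Schur, we ask whether an algorithm can solve the following problems.
\begin{itemize}
\item[(P1)] Decide whether the origin is globally asymptotically stable.
\item[(P2)] Estimate, within a fixed factor, the largest centered ball in the basin of attraction.
\item[(P3)] Find a noise level under which a globally stabilizing gain keeps a small attractor for all plants consistent with the data.
\end{itemize}

\section{Model-based stability analysis}\label{sec:model}
The next theorem answers (P1) negatively.

\begin{theorem}\label{th1}
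There exist $n\in\mathbb N$ and $K_0,K_1\in\mathbb Q^{1\times n}$ such that the delay line of order $n$, with $w=0$ and $K(\theta)=K_0+\theta K_1$, satisfies the following for every $\theta\in[0,1]$:
\begin{itemize}
\item[(i)] $A+BK(\theta)$ is Schur;
\item[(ii)] if $\theta\notin\mathcal I$, the origin of \eqref{sys} is globally asymptotically stable;
\item[(iii)] if $\theta\in\mathcal I$, some trajectory satisfies $\|x_t\|_\infty=1$ for all $t$.
\end{itemize}
Hence global asymptotic stability is undecidable for rational $\theta$.
\end{theorem}

The proof relies on four lemmas. Every object except $\theta$ is chosen once, so these choices need not be made by an algorithm.

\subsection{A square wave at the boundary of stability}
Let $L\ge1$ be an integer, let $Q\ge\max(32,2L)$ be a power of two, and put $L'=152Q$ and $\epsilon=1/120$. Define
\begin{equation}\label{deff}
\psi=\frac{|B_{L'}|^4}{2L'}+\epsilon\,|1+z^Q|^2\frac{|B_L|^4}{2L},\qquad
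f=\sum_{j\ge0}(\psi_j-\psi_{j+1})z^j,\qquad
\Lambda(y)=\sum_{j\ge0}(-1)^jf_{jQ}\,y^j .
\end{equation}
The \emph{square wave} is the $Q$-antiperiodic sequence equal to $1$ for $-Q<t\le0$.

\begin{lemma}\label{lem:wave}
The following statements hold.
\begin{itemize}
\item[(i)] On the unit circle, $2\Real[(1-z)f]=|1-z|^2\psi$. Moreover $f_0=\frac12+\epsilon$, $f(1)>0$, and $f$ has no zero with $z^Q=-1$.
\item[(ii)] The square wave solves \eqref{loop} for $F=f$, with $\eta_t=0$ exactly at the multiples of $Q$. For some $\alpha\in\mathbb Q$, the quadratic form $q(v)=\sum_{t=0}^{Q-1}(\eta_tv_t-\alpha v_t^2)$ vanishes on it. Every $Q$-antiperiodic solution other than $0$ and the shifts of the square wave has $q(v)\le-1$.
\item[(iii)] One has $\deg\Lambda<304$ and $\Lambda(1)<0$. For $T\in\{17,19\}$, the sums $\Lambda^T_m=\sum_{l\ge0}\Lambda_{m+lT}$ satisfy $\Lambda^T_m>\Lambda^T_0$ for $0<m<T$.
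\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa=|1-z|^2\psi$. Then $f_0=\kappa_0/2$ and $f_j-f_{j-1}=\kappa_j$ for $j\ge1$, which gives the identity in (i). Also $f(1)=\psi_0>0$.

The polynomial $(1-z)B_L^2$ has $L$ coefficients $1$ followed by $L$ coefficients $-1$. Hence the coefficients of $k^L=|1-z|^2|B_L|^4/(2L)$ form an even sequence of sum zero. It interpolates linearly the values $1,-\frac12,0$ at $0,L,2L$, and vanishes afterwards. Write $f=f'+f''$ according to the two terms of $\psi$, and put $e_j=\epsilon\sum_{i\le j}k^L_i$. Then $e_0=-e_{-1}=\epsilon/2$, $e_j=0$ for $|j|\ge2L$, and
\[
f'_0=\tfrac12,\qquad f''_j=2e_j+e_{j-Q}\quad(j\ge0).
\]
So $f''$ contributes $\epsilon-\epsilon y/2$ to $\Lambda$. As $\deg f'<2L'$, we have $\deg\Lambda<304$.

For an integer $1\le M\le19Q$, let $a_j=\sum_{l\ge0}(-1)^lf'_{j+lM}$. Then
\begin{equation}\label{alt}
a_0+a_M=\tfrac12,\qquad a_j-a_{j-1}=\sum_{l\ge0}(-1)^lk^{L'}_{j+lM}\quad(1\le j\le M).
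\end{equation}
Twice the last sum equals $k^{L'}_j+\sum_l(-1)^l(k^{L'}_{j+lM}-k^{L'}_{j+(l+1)M})$. The first term is at least $1-3M/(2L')$. The second has modulus at most $5M/(2L')$, because the slope of $k^{L'}$ has total variation $5/(2L')$ on the positive axis. Thus $a_j-a_{j-1}\ge\frac12-2M/L'\ge\frac14$.

Take $M=TQ$. The contribution of $f'$ to $\Lambda^T_m$ is $(-1)^ma_{mQ}$. For even $m\ge2$ it is at least $a_0+Q/2$. For odd $m\le T-2$ it is at least $-a_M+Q/2=a_0+(Q-1)/2$. These margins exceed the contribution of $f''$, so $\Lambda^T_m>\Lambda^T_0$.

Take now $M=Q$. Since $k^{L'}$ is linear between consecutive multiples of $2Q$, pairing the terms in \eqref{alt} gives $a_j-a_{j-1}=\frac12$. Hence $a_j=(1-Q)/4+j/2$ for $0\le j\le Q$, and $\Lambda(1)=a_0+\epsilon/2<0$. This proves (iii).

Modulo $1+z^Q$, the polynomial $f'$ equals $\sum_{j=0}^{Q-1}a_jz^j$, and its product with $z^{-1}-2+z$ equals $(1+z^{-1})/2$. Likewise, $f''$ equals $\sum_{j\ge0}e_jz^j-\sum_{j<0}e_jz^j$. The first differences of these coefficients are $\epsilon\sgn(j)k^L_j$, whose total variation is at most $6\epsilon$. Every $Q$-antiperiodic $v$ with values in $[-1,1]$ therefore satisfies
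\begin{equation}\label{curv}
\Big|\eta_{t+1}-2\eta_t+\eta_{t-1}+\frac{v_t+v_{t+1}}2\Big|\le0.05,\qquad
\sum_{t=0}^{Q-1}\eta_t(v_t-v_{t+1})=0 .
\end{equation}
The equality follows from Parseval's identity, since $\psi$ vanishes where $z^Q=-1$. Suppose that $\eta_a=\eta_{a+\ell}=0$ and $v_t=1$ for $a<t\le a+\ell$. Comparison with parabolas then gives
\begin{equation}\label{parab}
0.475\,j(\ell-j)\le\eta_{a+j}\le0.525\,j(\ell-j),\qquad 0\le j\le\ell .
\end{equation}

For the square wave, the equality in \eqref{curv} gives $\eta_0=\eta_{-Q}=0$, and \eqref{parab} proves the first claim of (ii). In particular, $1+z^Q$ does not divide $f$. As $1+z^Q$ is irreducible over $\mathbb Q$, the proof of (i) is complete. Let $\alpha$ be the mean of $|\eta|$ for the square wave. Then $q$ vanishes on it, and $\alpha\ge0.95(Q^2-1)/12$.

Let $v\ne0$ be any $Q$-antiperiodic solution. By (i), $\eta\ne0$. By \eqref{sector} and \eqref{curv}, $\eta_t\ne0$ implies $v_t=v_{t+1}=\sgn\eta_t$. So $\eta$ cannot change sign without vanishing, and \eqref{parab} holds up to sign between consecutive zeros $a$ and $a+\ell$, where $\ell\le Q$.

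Suppose that some such $\ell$ is at least $0.6Q$. By \eqref{curv}, $|\eta_{a+\ell+1}|\ge0.475(\ell-1)-1.05$. By \eqref{parab}, the next interval between zeros has length at least $0.9\ell-2$, so it ends after $a+Q$. Since $\eta_{a+Q}=0$, this forces $\ell=Q$, and $v$ is a shift of the square wave. Otherwise, $|\eta_t|\le0.048\,Q^2v_t^2$ for all $t$. Then $q(v)\le-(\alpha-0.048\,Q^2)\sum_{t=0}^{Q-1}v_t^2\le-1$.
\end{proof}

\subsection{A complementarity system that computes}
The polynomial $\Lambda$ will govern the deviations from the square wave at the samples where $\eta_t=0$. The next lemma simulates \eqref{net} with several such deviations. Its couplings are either small or divisible by $(1-y)^2$, as the energy balance will require. Sequences are now indexed by $m$, and $y$ is their delay operator.

\begin{lemma}\label{lem:comp}
There is an integer $r\ge3$, independent of $L$ and $Q$, and there is a system
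\begin{equation}\label{comp}
\xi_k\ \perp\ \beta_k+\Lambda\xi_k-f_0\,y^{323}(1-y)^2\sum_lW_{kl}\xi_l+\sum_lU_{kl}\xi_l,\qquad k=1,\dots,r,
\end{equation}
depending on $\delta\in(0,1]$ and $\theta\in[0,1]$, with the following properties. The matrix $W$ is padded with zeros. Each $U_{kl}$ is a polynomial in $(y,\delta)$ divisible by $y\delta^2$, and $U_{kk}=0$. Each $\beta_k$ is a polynomial in $(\delta,\theta)$, divisible by $\delta^2$ and affine in $\theta$. All coefficients are rational. Moreover:
\begin{itemize}
\item[(i)] if $\theta\in\mathcal I$, then \eqref{comp} has a solution on $\mathbb Z$ of size $O(\delta^2)$, uniformly in $\theta$;
\item[(ii)] if a bounded sequence satisfies \eqref{comp} for all large $m$, then $\theta\in\mathcal I$.
\end{itemize}
\end{lemma}

\begin{proof}
We first take $\delta=1$ and arrange the variables in four levels. Put $T_1=17$, $T_2=19$ and $T=T_1T_2=323$. Level 1 has two clocks $\pi_1,\pi_2$, and level 2 has the variables $\xi=(\xi_1,\dots,\xi_\nu)$:
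\begin{align}
\pi_i&\ \perp\ \Lambda\pi_i-\Lambda_0^{T_i},\label{lev1}\\
\xi_k&\ \perp\ \Lambda\xi_k-f_0\big(y^T(1-y)^2W\xi+b\big)_k+C(2-y\pi_1-y\pi_2).\label{lev2}
\end{align}
Here $C$ is a large integer. We wish to impose
\begin{equation}\label{constr}
\sum_{j=0}^{T_i-1}y^j\pi_i=1,\qquad \xi_k\le Cy\pi_i,\qquad \sum_{j=0}^{T-1}y^j\xi\in\mathcal P_\theta,
\end{equation}
for all $i$ and $k$. Delay these conditions by one step and write them as affine inequalities $u\ge0$. Their number does not depend on $L$ or $Q$, and $\theta$ enters only their constant terms. For each inequality, add a variable $\rho$ of level 3 and a variable $\rho'$ of level 4:
\begin{equation}\label{lev34}
\rho\ \perp\ s:=\Lambda(\rho-u),\qquad \rho'\ \perp\ s':=\Lambda\rho'+y(\rho-u).
\end{equation}

The first condition in \eqref{constr} makes $\pi_i$ periodic of period $T_i$. The right side of \eqref{lev1} then equals $\sum_{j=1}^{T_i-1}(\Lambda^{T_i}_j-\Lambda^{T_i}_0)y^j\pi_i$. By Lemma~\ref{lem:wave}(iii), the solutions are exactly the trains of unit pulses of period $T_i$. The equalities $y\pi_1=y\pi_2=1$ thus hold on exactly one residue class modulo $T$. Call its elements \emph{active}. If $\xi$ vanishes at all other times, then, because $\deg\Lambda<T$, relation \eqref{lev2} at an active time reads
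\begin{equation}\label{active}
\xi(m)=\big(W\xi(m-T)+b\big)_+ .
\end{equation}

Let $\theta\in\mathcal I$. By compactness, \eqref{net} has a two-sided orbit in $\mathcal P_\theta$. Choose pulse trains $\pi_i$, place this orbit at the active times, and set $\xi=0$ elsewhere. If $C$ is large in terms of $\Lambda,W,b,\mathcal P$, then \eqref{constr} holds, and the right side of \eqref{lev2} is positive at the inactive times. Setting $\rho=u$ and $\rho'=0$ gives a bounded solution.

Conversely, consider a bounded solution for large $m$. Summing \eqref{lev34} over a time interval gives
\[
\sum s=\Lambda(1)\sum(\rho-u)+O(1),\qquad
\sum s'-\Lambda(1)\sum\rho'=\sum(\rho-u)+O(1),
\]
uniformly in the interval. Since $s\ge0$ and $\Lambda(1)<0$, the sums $\sum(\rho-u)$ are bounded above. Hence the nonnegative sequences $s'$ and $\rho'$ are summable. It follows that $\rho-u\to0$, so $\liminf u\ge0$. A pointwise limit of shifts is therefore a two-sided solution that satisfies \eqref{constr}. Its component $\xi$ vanishes at the inactive times, and \eqref{active} gives an orbit in $\mathcal P_\theta$.

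For general $\delta$, multiply the variables of level $j$, and their right sides, by $\delta^{2j}$. The constant terms and the couplings between levels become divisible by $\delta^2$, since each such coupling goes from a lower level to a higher one. The other terms are unchanged.
\end{proof}

\subsection{Interleaving the channels}
With $r$ given by Lemma~\ref{lem:comp}, choose $L\ge16f_0\epsilon^{-1}\sum_{k,l}|W_{kl}|$ coprime to $38$, and then a power of two $Q\ge24L\,10^r$. The restriction of a sequence to a residue class modulo $r$ is called a \emph{channel}. For $1\le k,l\le r$, put
\[
Z=z^r,\qquad H=rQ,\qquad G=(1-Z)(1+Z^Q),\qquad d_k=k+rL\,10^k,\qquad d_{kl}=d_k-d_l .
\]
The $d_k$ represent all the residues modulo $r$. For $c\in\mathbb Z^r$ with $0<\sum|c_k|\le6$, the number $\sum c_k10^k$ is a nonzero multiple of $10$. Therefore
\begin{equation}\label{sep}
4rL\le\Big|\sum_kc_kd_k\Big|\le H/2 .
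\end{equation}
Define
\begin{equation}\label{defF}
F=f(Z)+\frac{2f_0}{L(L+1)}\sum_{k\ne l}W_{kl}\,z^{d_{kl}}Z^{323Q-L+1}(1+Z^Q)^2(1-Z)B_L(Z)^4 .
\end{equation}
This is a polynomial with $F_0=f_0$. For any polynomial $E$, set
\[
[E]_{kl}(y)=\sum_{j\ge0}(-1)^jE_{d_{kl}+jH}\,y^j .
\]

\begin{lemma}\label{lem:F}
The polynomial \eqref{defF} has the following properties.
\begin{itemize}
\item[(i)] For some $c_0>0$, $\Real[(1-Z)F]\ge c_0|G|^2$ on the unit circle, and $F$ has no zero in the closed unit disc.
\item[(ii)] $[F]_{kk}=\Lambda$, and $[F]_{kl}=-f_0W_{kl}\,y^{323}(1-y)^2$ for $k\ne l$.
\item[(iii)] A sequence on $\mathbb Z$ solves \eqref{loop} and $Gv=0$ if and only if each of its channels is a $Q$-antiperiodic solution of \eqref{loop} for $f$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wave}(i) and the choice of $L$,
\[
\Real[(1-Z)F]\ge|1-Z|^2\Big(\frac{|B_{L'}(Z)|^4}{4L'}+\frac{\epsilon}{8L}|1+Z^Q|^2|B_L(Z)|^4\Big).
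\]
As $L$ and $L'$ are coprime, $B_L$ and $B_{L'}$ have no common zero, which gives $c_0$. By the minimum principle, $\Real[(1-Z)F]>0$ in the open disc. A zero of $F$ on the circle must be a zero of $G$. There $F=f(Z)$, which is nonzero by Lemma~\ref{lem:wave}(i).

In the term $(k,l)$ of \eqref{defF}, every exponent is within $3rL$ of $d_{kl}+H\mathbb Z$. By \eqref{sep}, this term contributes only to $[F]_{kl}$. The coefficient of $Z^{L-1}$ in $(1-Z)B_L(Z)^4$ is $L(L+1)/2$, and (ii) follows.

If $Gv=0$, then $Fv=f(Z)v$, so the channels decouple. On each channel, $v_t+v_{t+H}$ is a constant $2c$. If $c>0$, then $v_t>-1$ and hence $\eta_t\ge0$ throughout the channel. But the mean of $\eta$ on it is $-f(1)c<0$. The case $c<0$ is symmetric, so $c=0$. The converse is immediate.
\end{proof}

\subsection{Selecting one oscillation}
Let $\sigma$ be the sequence equal to the square wave on the channel $r\mathbb Z$ and to zero elsewhere. Define
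\[
v^+=\sum_kz^{d_k}\sigma,\qquad v^-=\sum_kz^{-d_k}\sigma .
\]
Both take values $\pm1$ and solve \eqref{loop} for $F$. For $v^\pm$, the sequence $\eta$ vanishes exactly at the \emph{corners} $t=\pm d_k+mH$, where $v^\pm_t=(-1)^m$.

For an $H$-antiperiodic sequence $v$, put $c_t=(v_t-v_{t+r})/2$. The map $v\mapsto c$ is invertible on such sequences, and it sends $\sigma$ to the antiperiodic unit pulse. Hence $v=\sum_{\tau=0}^{H-1}c_\tau z^\tau\sigma$. To an $H$-antiperiodic function $p$ we associate the polynomial
\[
E_p=\frac12\sum_{t=0}^{H-1}\big(p(t+r)-p(t)\big)z^t .
\]
Applying the same map shows that $-E_p\sigma=p$. Consequently,
\begin{equation}\label{power}
-(E_pv)_t=\sum_{\tau=0}^{H-1}c_\tau\,p(t-\tau),\qquad
-\sum_{t=0}^{H-1}(v_t-v_{t+r})(E_pv)_t=2\sum_{t,\tau=0}^{H-1}c_tc_\tau\,p(t-\tau).
\end{equation}
Also, $[E_p]_{kl}=0$ whenever $p(d_{kl}+r)=p(d_{kl})$.

\begin{lemma}\label{lem:E}
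There is a rational polynomial $E$ such that:
\begin{itemize}
\item[(i)] $[E]_{kl}=0$ and $(Ev^+)_{d_k}=0$ for all $k,l$, while $(Ev^-)_{-d_3}>0$;
\item[(ii)] $\Pi(v):=-\sum_{t=0}^{H-1}(v_t-v_{t+r})(Ev)_t$ is negative for every $H$-antiperiodic solution of \eqref{loop} for $F$, except $0$ and the shifts of $v^\pm$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $E=E_p$, where $p=(rH^2+1)p^0+p^1+p^2$ is a sum of $H$-antiperiodic functions defined as follows.

The sum of the forms $q$ of Lemma~\ref{lem:wave} over the channels is shift-invariant. It therefore equals $\sum c_tc_\tau p^0(t-\tau)$ for an even function $p^0$. This function vanishes outside $r\mathbb Z$. It also vanishes at $0$, since $q$ vanishes on the square wave.

Let $\vartheta=1/(2r^2)$. Set $p^1(0)=1-r$, $p^1(d_{12})=1+\vartheta$, $p^1(d_{13})=1-\vartheta$, and $p^1(d_{kl})=1$ for the other pairs $k\ne l$. Let $p^1$ vanish outside the sets $d_{kl}+H\mathbb Z$.

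Finally, let $p^2$ be odd, supported on the sets $\pm(d_{kl}+r)+H\mathbb Z$, and such that $p(d_{kl}+r)=p(d_{kl})$ for all $k,l$. By \eqref{sep}, these prescriptions are compatible and $p^2(d_{kl})=0$. Being odd, $p^2$ does not contribute to $\Pi$.

We obtain $[E]_{kl}=0$, $-(Ev^+)_{d_k}=\sum_lp^1(d_{kl})=0$ and $-(Ev^-)_{-d_3}=\sum_lp^1(d_{l3})=-\vartheta$. This is (i).

Let $v$ be an $H$-antiperiodic solution. If some channel is neither zero nor a shifted square wave, Lemma~\ref{lem:wave}(ii) and $|c_t|\le1$ give $\Pi(v)/2\le-(rH^2+1)+rH^2<0$. Otherwise $v=\sum_{a\in\mathcal A}z^a\sigma$, where $\mathcal A\subset\mathbb Z/2H\mathbb Z$ has at most $r$ elements, and
\[
\Pi(v)/2=(1-r)|\mathcal A|+\sum_{a\ne a'\in\mathcal A}p^1(a-a').
\]
With $\vartheta$ replaced by $0$, the right side is an integer not larger than $|\mathcal A|(|\mathcal A|-r)$. Restoring $\vartheta$ changes it by at most $1/2$. So $v\ne0$ and $\Pi(v)\ge0$ imply that $|\mathcal A|=r$ and that every difference $a-a'$ is some $d_{kl}$ modulo $2H$.

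In that case, translate $\mathcal A$ so that it contains $0$. Its other elements are then of the form $d_{kl}$. By \eqref{sep}, two of them, $d_{kl}$ and $d_{k'l'}$, differ by some $d_{k''l''}$ only if $k=k'$ or $l=l'$. Hence all of them share their first index, or all share their second index. Thus $v$ is a shift of $v^-$ or of $v^+$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
\emph{Step 1: the gain.} Let $U_{kl,j}$ be the coefficient of $y^j$ in $U_{kl}$, and put
\[
E'=\sum_{k\ne l}\sum_{j\ge1}(-1)^jU_{kl,j}\,z^{d_{kl}+jH}.
\]
For each $k$, choose one index $l\ne k$ and set $p'(d_{kl})=p'(d_{kl}+r)=\beta_k+(E'v^+)_{d_k}$. Extend $p'$ by $H$-antiperiodicity, and by zero elsewhere. Define
\[
F^\delta=F+\delta E+E'+E_{p'}=F+\delta E+O(\delta^2).
\]
This polynomial is affine in $\theta$, has constant term $f_0$, and satisfies
\begin{equation}\label{match}
[F^\delta]_{kl}=[F]_{kl}+U_{kl},\qquad -(F^\delta v^+)_{d_k}=\beta_k .
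\end{equation}
Let $n\ge H+r$ bound its degree for all $\delta$ and $\theta$, and let $K(\theta)$ be the associated gain. We show that every small enough rational $\delta>0$ is suitable. All smallness requirements below are uniform in $\theta\in[0,1]$. Item (i) follows from Lemma~\ref{lem:F}(i) by continuity.

\emph{Step 2: motions near $v^\pm$.} Suppose that $v$ agrees with $v^+$ away from the corners, and that $v_{d_k+mH}=(-1)^m(1-\xi_k(m))$ with $|\xi_k(m)|\le1$. For $\eta=-F^\delta v$,
\[
(-1)^m\eta_{d_k+mH}=\beta_k+\sum_l\big([F^\delta]_{kl}\,\xi_l\big)(m).
\]
By \eqref{match} and Lemma~\ref{lem:F}(ii), condition \eqref{loop} at the corners is exactly \eqref{comp}. At the other times, $\eta_t$ is nonzero and has the sign of $v^+_t$ whenever $\delta$ and $v-v^+$ are small. So Lemma~\ref{lem:comp}(i) gives item (iii). Conversely, a solution that stays close to $v^+$ must eventually agree with it away from the corners. By Lemma~\ref{lem:comp}(ii), it can exist only if $\theta\in\mathcal I$.

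For a solution that stays close to $v^-$, the same computation holds with $[F^\delta]_{lk}$ in place of $[F^\delta]_{kl}$. The constant term for $k=3$ is now $-\delta(Ev^-)_{-d_3}+O(\delta^2)$. Moreover, $[F^\delta]_{l3}(1)=O(\delta^2)$ for $l\ne3$, while $[F^\delta]_{33}(1)=\Lambda(1)<0$ and $\xi_3\ge0$. The long averages of the nonnegative quantity $(-1)^m\eta_{-d_3+mH}$ would thus be negative for small $\delta$. Hence no solution stays close to $v^-$.

\emph{Step 3: an energy inequality.} Let $\Phi$ be the closed-loop map on the cube. A state $x=(v_{-1},\dots,v_{-n})$ determines the window $(v_{-n},\dots,v_{2H})$, continuously in $(\delta,\theta,x)$. On this window, put
\[
\Gamma=\frac1H\sum_{t=0}^{H-1}(v_t-v_{t+r})(Fv)_t,\qquad
R=-\frac1{\delta H}\sum_{t=0}^{H-1}(v_t-v_{t+r})\big((F^\delta-F)v\big)_t .
\]
The function $R$ extends continuously to $\delta=0$, and \eqref{sector} gives $\Gamma\le\delta R$. Let $D$ be $c_0$ times the mean of all the squares $(Gv)_t^2$ that involve only entries of the window.

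Call $\sum a_{ij}z^{i-j}$ the symbol of a symmetric form $\sum a_{ij}v_iv_j$. The symbol of $\Gamma$ is $\Real[(1-Z)F]$. By Lemma~\ref{lem:F}(i) and the Fej\'er--Riesz theorem, it equals $c_0|G|^2+|S|^2$ for a real polynomial $S$ of degree at most $n+r$. So $\Gamma-D-(Sv)_r^2$ has zero symbol. It is therefore a combination of terms $v_{i+1}v_{j+1}-v_iv_j$, that is, the increment of a quadratic form in $(v_{-n},\dots,v_{2H-1})$. Denoting this form by $V(x)$, we obtain
\begin{equation}\label{energy}
V(\Phi x)-V(x)\le-D(x)+\delta R(x).
\end{equation}
The functions $V$, $D\ge0$ and $R$ are continuous in $(\delta,\theta,x)$, and they do not depend on $\theta$ at $\delta=0$.

Let $\mathcal Z$ be the zero set of $D$ at $\delta=0$. Since $G$ divides $1-z^{2H}$ and $n\ge H+r$, a point of $\mathcal Z$ generates a $2H$-periodic solution with $Gv=0$. By Lemma~\ref{lem:F}(iii), this solution is $H$-antiperiodic. Let $O_0$, $O_+$ and $O_-$ be the finite sets of states of the solutions $0$, $v^+$ and $v^-$, and let $O$ be their union. By Lemma~\ref{lem:E}(ii), $R<0$ on $\mathcal Z\setminus O$ at $\delta=0$. By Lemma~\ref{lem:wave}(ii) and the continuity of $q$, some neighborhood of $O$ contains no other point of $\mathcal Z$. Finally, at $\delta=0$ the function $V$ is nonincreasing along trajectories. It thus has a constant value $V_i$ on each periodic orbit $O_i$.

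\emph{Step 4: all the other motions.} We use the no-cycle argument for gradient-like systems; see \cite{Conley}. Let $d(x)$ be the distance from $x$ to $O$. Fix $\varrho_0>0$ so small that, for small $\delta$, the following hold in the set $\{d\le\varrho_0\}$:
\begin{itemize}
\item the only points of $\mathcal Z$ are those of $O$;
\item a trajectory follows a single orbit $O_i$ as long as it remains in the set;
\item Step 2 applies near $O_\pm$, and the input is unsaturated near $O_0$.
\end{itemize}
At $\delta=0$, the compact set $\{x:d(x)\le\varrho_0\le d(\Phi x)\}$ does not meet $\mathcal Z$. So there is $\gamma>0$ such that, for small $\delta$, each exit from $\{d\le\varrho_0\}$ decreases $V$ by at least $4\gamma$. Choose $\varrho\in(0,\varrho_0)$, and then $\delta$, so small that:
\begin{itemize}
\item[(a)] $|V-V_i|\le\gamma$ within distance $\varrho$ of $O_i$;
\item[(b)] $V(\Phi x)\le V(x)+\gamma$ for all $x$;
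\item[(c)] $V(\Phi x)<V(x)$ whenever $d(x)\ge\varrho$.
\end{itemize}
To obtain (c) from \eqref{energy}, note that $R<0$ near the compact set $\mathcal Z\cap\{d\ge\varrho\}$, while $D$ is bounded away from zero on the rest of $\{d\ge\varrho\}$.

By (c) and compactness, every trajectory visits $\{d<\varrho\}$ infinitely often. Consider two consecutive visits, near $O_i$ and then near $O_j$. If no exit from $\{d\le\varrho_0\}$ occurs between them, then $j=i$. If one occurs, (a)--(c) give $V_j\le V_i+3\gamma-4\gamma<V_i$. So there are finitely many exits, and the trajectory eventually stays near one orbit $O_i$.

If $\theta\notin\mathcal I$, Step 2 excludes $O_+$ and $O_-$. The trajectory therefore ends in the unsaturated region near $O_0$, and it converges to zero by (i). Local stability also follows from (i). This proves (ii), and Lemma~\ref{lem:net} gives the undecidability. \hfill$\square$

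\begin{remark}
The loop of Theorem~\ref{th1} is the direct-form filter $v_t=\sat(K(\theta)(v_{t-1},\dots,v_{t-n})^\top)$. It is thus undecidable whether all zero-input responses of a linearly stable filter with saturation arithmetic tend to zero. Padding the gain with zeros extends the result to every order larger than $n$.
\end{remark}

\section{Limits on regional and data-driven guarantees}\label{sec:data}

\subsection{Data collection and noise}
Let $(\mathcal X^+,\mathcal X,\mathcal U)$ collect $N$ noise-free transitions of the plant of Theorem~\ref{th1}, with $[\mathcal X^\top\ \mathcal U^\top]^\top$ of full row rank. The designer only knows a noise level $\lambda>0$ and a matrix $\Delta_\omega\succ0$. As in \cite{ST}, the consistent plants form the set
\[
\mathcal C_\lambda=\big\{(A',B'):(\mathcal X^+-A'\mathcal X-B'\mathcal U)(\mathcal X^+-A'\mathcal X-B'\mathcal U)^\top\preceq N\lambda\Delta_\omega\big\}.
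\]
This set contains $(A,B)$ and has diameter $O(\sqrt\lambda)$.

\begin{definition}
The attractor radius $a(\theta,\lambda)$ is the supremum of $\limsup_t\|x_t\|$ under the gain $K(\theta)$. The supremum is over the plants in $\mathcal C_\lambda$, the disturbances with $\|w_t\|^2\le\lambda$, and the initial states with $\|x_0\|\le\sqrt n$.
\end{definition}

\subsection{Basin, attractor and admissible noise}
The following theorem answers (P2) and (P3).

\begin{theorem}\label{th2}
For the plant and the gains of Theorem~\ref{th1}, with rational $\theta\in[0,1]$, the following statements hold.
\begin{itemize}
\item[(i)] Let $w=0$ and $c\in(0,1]$. No terminating algorithm, given $\theta$ and a rational $\ell>0$, accepts whenever the basin of attraction contains $\{\|x\|\le\ell\}$ and rejects whenever it does not contain $\{\|x\|\le c\ell\}$.
\item[(ii)] If $\theta\notin\mathcal I$, then $a(\theta,\lambda)=O(\sqrt\lambda)$ as $\lambda\to0$. If $\theta\in\mathcal I$, then $a(\theta,\lambda)\ge1$ for all $\lambda$.
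\item[(iii)] There is no computable function $g:\mathbb Q\cap[0,1]\to\mathbb Q_{>0}$ such that $a(\theta,g(\theta))\le1/2$ whenever $K(\theta)$ is globally stabilizing.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th1}, either the basin is $\mathbb R^n$ or it misses a point of norm at most $\sqrt n$. An algorithm as in (i), run with $\ell\ge\sqrt n/c$, would decide $\mathcal I$.

For (ii), the case $\theta\in\mathcal I$ follows from Theorem~\ref{th1}(iii). For any $\theta$, a Lyapunov equation provides a rational $P\succ0$ such that $A+BK(\theta)$ is a strict contraction for $\|x\|_P=(x^\top Px)^{1/2}$. Scale $P$ so that the input is unsaturated in $\mathcal E=\{\|x\|_P<1\}$. By compactness, $\theta\notin\mathcal I$ if and only if
\begin{equation}\label{semi}
\text{some iterate of the nominal closed loop maps }\{\|x\|\le\sqrt n\}\text{ into }\mathcal E .
\end{equation}
In that case, for small $\lambda$, the same inclusion holds for all plants in $\mathcal C_\lambda$ and all disturbances. Inside $\mathcal E$ we have $\|x^+\|_P\le\mu\|x\|_P+O(\sqrt\lambda)$ with $\mu<1$. So $\mathcal E$ is invariant for small $\lambda$, and (ii) follows.

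Suppose that $g$ exists, and run two searches in parallel. The first tests the inclusion in \eqref{semi} for each iterate in turn. Each test is decidable, since the first-order theory of the real field is decidable \cite{Tarski}. This search stops exactly when $\theta\notin\mathcal I$.

The second search looks for a periodic sequence of rational states, with $1/2<\|x_t\|_\infty\le1$, that solves \eqref{sys} for a disturbance with $\|w_t\|^2<g(\theta)$. If $\theta\notin\mathcal I$, there is none, by the assumption on $g$. If $\theta\in\mathcal I$, the trajectory of Theorem~\ref{th1}(iii) has arbitrarily close states at two distinct times. Closing it up and rounding its states gives such a sequence. Exactly one search stops, so $\mathcal I\cap\mathbb Q$ would be decidable.
\end{proof}

\begin{remark}
Feasibility of finitely many polynomial matrix inequalities with rational coefficients is decidable \cite{Tarski}. Hence, for this plant, no LMI or bilinear condition computed from the gain is necessary and sufficient for global asymptotic stability, and none meets the guarantee in (i). Sequences of tests that eventually certify every stable instance do exist, as \eqref{semi} shows. For any computable sequence of sufficient tests of this kind, the level needed has no computable bound.
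\end{remark}

\section{Academic example}\label{sec:ex}
The order in Theorem~\ref{th1} is far too large for simulation, but the mechanism of Lemma~\ref{lem:wave} can be checked by hand. Take $\psi=|B_4|^4+|1+z^2|^2$ and $Q=2$, and define $f$ and $\Lambda$ as in \eqref{deff}. Then
\[
f=6+8z+12z^2+10z^3+6z^4+3z^5+z^6,\qquad \Lambda=6-12y+6y^2-y^3 .
\]
On the unit circle, $\Real[(1-z)f]$ is nonnegative and vanishes only at $1$ and $\pm i$. Since $f(1)=46$ and $f(i)=-1+i$, the linear closed loop is Schur. Yet the saturated loop has the periodic solution $v=(1,1,-1,-1,\dots)$, with inputs $Kx=(\frac43,1,-\frac43,-1,\dots)$.

Every second input lies exactly at the saturation level. Small deviations at these samples obey
\[
\xi(m)=\big(2\xi(m-1)-\xi(m-2)+\tfrac16\xi(m-3)\big)_+,
\]
which is $\xi\perp\Lambda\xi$. As $\Lambda(1)=-1$, summation shows that $\xi\perp\beta+\Lambda\xi$ has a bounded solution if and only if $\beta\ge0$. With one channel, survival of the oscillation thus depends on a sign. With the $r$ channels of Section~\ref{sec:model}, it depends on whether a Turing machine can run forever.

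\section{Conclusion}\label{sec:conclu}
One saturated input makes global asymptotic stability undecidable in discrete time, already for a fixed delay line and a segment of locally stabilizing gains. For this family, every terminating basin estimate is conservative by an unbounded factor, and no computable noise level suffices for all stabilizing gains.

The smallest order at which this happens is not known. The construction also does not address continuous-time loops, or the existence of a suitable gain when the gain is free. These questions are left for future work.

\section*{Appendix: Proof of Lemma~\ref{lem:net}}
A Turing machine is \emph{immortal} if it runs forever from some state and some tape, where the tape may have arbitrary infinite contents. Hooper's theorem \cite{Hooper} states that immortality is undecidable. We reduce it to membership in $\mathcal I$ in three steps.

\emph{Step 1: a fixed instruction set.} Consider seven instructions acting on $\{0,1\}^{\mathbb Z}$:
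\begin{enumerate}
\item shift left;
\item shift right;
\item exchange cells $0$ and $1$;
\item write $1$ in cell $0$;
\item write in cell $0$ the NAND of cells $1$ and $2$;
\item shift left or right according to cell $0$;
\item stop if cell $0$ contains $1$.
\end{enumerate}
Instructions 1--3 generate all permutations of finitely many cells. With 4 and 5, they implement any Boolean circuit, using scratch cells whose initial contents are irrelevant.

Given a machine, add halting states and halting symbols until there are $2^h$ states and $2^h$ symbols. This does not affect immortality. Read a binary tape as a central block, surrounded by tape symbols of $h$ bits each. The block holds the state, the scanned symbol, and a large scratch area around cell $0$. Every binary tape then represents a configuration.

One step of the machine is performed by a fixed word of instructions. The word first tests for halting. It then rewrites a fixed window, so that the updated central block is displaced by $h$ cells in the direction of the move. It writes that direction in the scratch cells $-h,\dots,h$, and applies instruction 6 exactly $h$ times. The machine is immortal if and only if this word can be repeated forever on some tape.

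\emph{Step 2: a fixed piecewise affine map.} Use five variables $X=(\theta,X_p,X_\tau,X_l,X_r)\in[0,1]^5$. The variables $X_l$ and $X_r$ hold the cells $-1,-2,\dots$ and $0,1,\dots$, in base $4$ with digits $0$ and $2$. The variable $X_p$ holds a program in base $18$ with even digits. The digit $0$ does nothing, seven digits denote the instructions, and the remaining one means \emph{restart}. In base $J$, we say that a number has the leading even digit $j$ if it lies in $[j/J,(j+1)/J]$. Removing or prefixing a given digit is an affine operation.

Fixing one digit of $X_p$, one of $X_l$ and three of $X_r$ defines finitely many disjoint compact rational boxes. Discard those in which instruction 7 stops, and call the others $\mathcal K_i$. On $\mathcal K_i$, let $g_i$ be the affine map that acts as follows. It keeps $\theta$. On a restart, it sets $X_p=\theta$ and $X_\tau=0$. Otherwise it executes the leading digit of $X_p$, removes that digit, and adds $\theta$ to $X_\tau$. Each $g_i$ is nonnegative on $\mathcal K_i$.

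Given a word of length $\ell-1$, let the base-$18$ expansion of $\theta$ consist of $\ell$ zeros, the word, and the restart digit. Then $\theta$ is rational and $0<2\ell\theta\le1$. If the word can be repeated forever on some tape, we obtain an orbit in $\bigcup_i\mathcal K_i$ with this value of $\theta$.

Conversely, consider any such orbit. Since $X_\tau\le1$ and $\theta>0$, a restart occurs. From then on, the word is executed repeatedly. The strings of even digits of $X_l$ and $X_r$ may be finite, but the orbit never reads beyond them. Completing them arbitrarily gives a tape on which the word is repeated forever.

\emph{Step 3: the network.} Let $h_i(X)$ be the sum of the positive parts of the violations of the inequalities defining $\mathcal K_i$. By compactness, there is an integer $C$ with the following property: for each $X\in[0,1]^5$, the pair
\begin{equation}\label{layer}
\big(g_i(X)-Ch_i(X)\mathbf 1\big)_+,\qquad\big(1-Ch_i(X)\big)_+
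\end{equation}
is nonzero for at most one index $i$. Here $\mathbf 1$ is the vector of ones. The scalars in \eqref{layer} then sum to at least $1$ if and only if $X$ lies in some $\mathcal K_i$. In that case the vectors sum to $g_i(X)$.

The network has two layers. The first one sums the vectors of the second one to form $X$. It holds $X$, with $\zeta_1=\theta$, and the positive parts that make up the $h_i(X)$. The second layer computes \eqref{layer} from the first. Each layer depends only on the other, so $W$ has zero diagonal. Let $\mathcal P$ require that $X\in[0,1]^5$, that the scalars sum to at least $1$, and that all coordinates lie in a sufficiently large interval $[0,C']$.

An orbit of the network in $\mathcal P_\theta$ gives, at odd times, an orbit of the map of Step 2 in $\bigcup_i\mathcal K_i$. Conversely, let $X^t$ be an orbit of that map, and let $\mathcal L_1(X)$ and $\mathcal L_2(X)$ be the contents of the two layers at $X$. Then
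\[
\zeta(2t)=\big(\mathcal L_1(X^t),\mathcal L_2(X^t)\big),\qquad
\zeta(2t+1)=\big(\mathcal L_1(X^{t+1}),\mathcal L_2(X^t)\big)
\]
is an orbit in $\mathcal P_\theta$. Hence the machine is immortal if and only if the rational number $\theta$ computed from it belongs to $\mathcal I$. \hfill$\square$

\end{document}
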